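\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\title{Zero Crossings and Alternating Stability in Event-Triggered Networked Control Systems with Scalar Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Passivity-based event-triggered designs transmit an output when its error exceeds a fixed fraction of its size. For a continuous scalar output this rule fires infinitely often at a change of sign, so an implementation adds a small dwell time, dead band or checking period $\eps$. We show that the effect of $\eps$ does not vanish as $\eps\to0$. We consider smooth loops with a detector on the plant's output, the controller's output or both, with thresholds in $(0,1)$ and no direct feedthrough from held values to monitored outputs. A simple zero then has a circle of continuations. For a dwell time or a dead band, and transversal, non-simultaneous events, we give a formula for the continuation selected and show that every continuation is a limit point. For periodic checking we do the same for analytic loops started at a simple zero. Stability can also fail to settle. For every such threshold there is an interval of $\rho>0$ for which a loop of two passive systems $1/(s+\rho)$, with one detector, alternates infinitely often between global exponential stability and instability as the dwell time tends to zero. For one threshold we prove such an alternation under periodic checking.
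\end{abstract}

\section{Introduction}

Event-triggered control saves network capacity by transmitting a signal only when the receiver's copy has become inaccurate. A standard rule compares the error with the current size of the signal \cite{tabuada}. This rule suits passivity-based design, because it adds one quadratic inequality to those satisfied by the plant and the controller \cite{yu}. Rahnama, Xia and Antsaklis \cite{rxa} apply it to the plant's output, the controller's output and both, and obtain QSR-dissipativity, passivity and $L_2$-stability conditions from the passivity indices. All their examples have scalar outputs.

The rule degenerates when an output passes through zero: the threshold vanishes and events accumulate. This is well known \cite{donkers,borgers,baloul}. The usual remedies are an absolute threshold \cite{donkers}, an enforced dwell time \cite{abdelrahim} and periodic checking \cite{petc}. These works give sufficient conditions for stability or boundedness of the modified loop. They leave open whether its solutions converge when the modification is made small. Related studies describe periodic and chaotic patterns of inter-event times \cite{postoyan,gleizer}.

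Continuation past an accumulation of events has been studied for general hybrid systems \cite{johansson,ames}, and different regularizations may select different continuations \cite{johansson}. The closest work we know is by Drivas and Mailybaev \cite{drivas}, on differential equations with an isolated self-similar singularity. There a single regularization can select a family of continuations along geometric sequences of its parameter. The same mechanism is present here. Near a simple zero the output resembles a ramp, which is invariant under all joint scalings of time and amplitude, while the held signal is a staircase invariant under a discrete set of scalings only.

In this report we determine which staircase each remedy selects in the three configurations of \cite{rxa}, under the regularity assumptions stated below. The answer is periodic or quasi-periodic in $\log\eps$. We then show that this dependence can decide stability. Two first-order passive systems suffice to produce infinitely many stable and unstable intervals of dwell times, or of checking periods, accumulating at zero. For such a loop, a simulation with one very small checking period says nothing conclusive about a smaller one. We know of no earlier result of this kind in event-triggered control.

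Section \ref{sec:back} gives definitions and Section \ref{sec:prob} states the problem. Section \ref{sec:main} contains the results, with examples, and Section \ref{sec:con} concludes.

\section{Mathematical Background}\label{sec:back}

\begin{definition}(\cite{rxa})
A system with scalar input $u$ and output $y$ has passivity indices $(\nu,\rho)$ if some storage function $V\ge0$ satisfies $\dot V\le uy-\nu u^2-\rho y^2$.
\end{definition}

The system $1/(s+\rho)$ has indices $(0,\rho)$, with $V=y^2/2$.

\begin{definition}
A loop with state $x$ is globally exponentially stable (GES) if there are $C,\gamma>0$ such that all its solutions satisfy $|x(t)|\le Ce^{-\gamma t}|x(0)|$.
\end{definition}

For $c>1$, let $\T_c=\R/(\log c)\Z$. The logarithms of the terms of a geometric progression with ratio $c$ or $1/c$ define a single point of $\T_c$, which we call its \emph{phase}. A \emph{lift} of a continuous map into $\T_c$ is a continuous real-valued representative of it.

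\section{Problem Statement}\label{sec:prob}

Let $J\subset\{p,c\}$ be the nonempty set of monitored outputs, with $p$ for the plant and $c$ for the controller. We write the interconnection as
\begin{equation}\label{eq:loop}
\dot x=f(x,\hat y),\qquad y_j=g_j(x)\in\R,\qquad e_j=y_j-\hat y_j\qquad(j\in J),
\end{equation}
where $f\in C^1$, $g_j\in C^2$, and $\hat y_j$ is the last transmitted value of $y_j$. Smooth external inputs are included by making time a state. The triggering condition of \cite{rxa} is $e_j^2>\delta_jy_j^2$. We take $0<\delta_j<1$ and, dropping the index $j$ where possible, put
\[
\sigma=\sqrt\delta,\qquad a=1+\sigma,\qquad b=\frac1{1-\sigma}.
\]
We consider three implementations. Each transmits at $t_0=0$, and both detectors use the same $\eps>0$.
\begin{align*}
&\text{(D) Dwell time:}&t_{k+1}&=\inf\{t\ge t_k+\eps:\ |e(t)|>\sigma|y(t)|\},\\
&\text{(B) Dead band:}&t_{k+1}&=\inf\{t>t_k:\ |e(t)|>\max(\sigma|y(t)|,\eps)\},\\
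&\text{(P) Periodic checking:}&t_{k+1}&=\inf\{t>t_k:\ t\in\eps\Z,\ |e(t)|>\sigma|y(t)|\}.
\end{align*}
We call $y(t_k)$ the \emph{level} of the event $t_k$. For the unmodified rule we need solutions that can pass through zero.

\begin{definition}
A \emph{contact} of detector $j$ is a time $t>0$ at which $|y_j(t)-\hat y_j(t^-)|=\sigma_j|y_j(t)|$. A solution of \eqref{eq:loop} is \emph{ideal} if, for each $j$, the bound $|e_j|\le\sigma_j|y_j|$ always holds and, wherever $y_j\ne0$, the signal $\hat y_j$ is locally piecewise constant, is right-continuous, and jumps only at contacts, to the value $y_j(t)$.
\end{definition}

\begin{definition}
A zero $t^*$ of $y_j$ on an ideal solution is \emph{simple} if $v=\nabla g_j(x(t^*))f(x(t^*),\hat y(t^*))\ne0$ and the other detector, if present, satisfies $|e|<\sigma|y|$ at $t^*$. An ideal solution is \emph{regular} on $[0,t_f]$ if $\hat y_j(0)=y_j(0)\ne0$ for each $j$, if $\dot y_j(t^-)\ne0$ at each contact of detector $j$, and if the detectors have no common contact.
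\end{definition}

Zeros are contacts, so a regular solution has finitely many zeros, all simple. The dissipation inequalities of \cite{rxa} use only the bound $|e_j|\le\sigma_j|y_j|$ from each detector, and therefore hold along all ideal solutions. Our question is this: \emph{do the solutions and the stability of the implemented loop become independent of $\eps$ as $\eps\to0$?}

\section{Main Results}\label{sec:main}

\subsection{Zero Crossing Analysis - Detectors on Either Side or Both Sides}

\subsubsection{Continuations of an Ideal Solution}

Let $x^*$ be the state at a simple zero of $y$. Changing the sign of $y$ if necessary, assume $v>0$. Near $x^*$ the other detector is silent, and we append its held value to $x$.

\begin{lemma}\label{lem:chart}
There is $r>0$ such that every solution that starts sufficiently near $x^*$, with $|\hat y|\le2r$, satisfies $v/2\le\dot y\le2v$ as long as $|y|\le r$. On this range write $\hat y=Q(y)$. Every measurable $Q$ with $|Q|\le2r$ determines a unique solution. It depends continuously, in the uniform norm, on its starting point and on $Q\in L^1(-r,r)$.
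\end{lemma}

\begin{proof}
The bounds on $\dot y=\nabla g\,f$ hold near $(x^*,0)$. There we can use $y$ as the independent variable:
\[
\frac{d(x,t)}{dy}=\frac{(f(x,Q(y)),\,1)}{\nabla g(x)f(x,Q(y))}.
\]
The right side is bounded, so solutions remain in this neighbourhood if $r$ is small. It is Lipschitz in $(x,Q)$, so the remaining claims follow from Carath\'eodory's theorem and Gronwall's inequality.
\end{proof}

For $\phi\in\T_b$ and $y>0$, let $Q_\phi(y)$ be the largest number $e^\phi b^k$, $k\in\Z$, that does not exceed $y$.

\begin{theorem}\label{thm:ideal}
Just before a simple zero $t^*>0$, the held values $|\hat y|$ of an ideal solution form a geometric progression with some phase $\phi^-\in\T_a$. For small $\eta>0$, the ideal continuations from a simple zero to $[t^*,t^*+\eta]$ are exactly those with $|\hat y|=Q_{\phi^+}(|y|)$, one for each $\phi^+\in\T_b$. If
\begin{equation}\label{eq:acts}
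\partial f/\partial\hat y_j\ne0\quad\text{at the zero},
\end{equation}
then different phases $\phi^+$ give different state trajectories.
\end{theorem}

\begin{proof}
Since $|\hat y|\le2|y|$, the output increases strictly near $t^*$. Away from the zero $\hat y$ has the sign of $y$, and $\hat y\to0$ as $t\to t^*$. Hence events accumulate at $t^*$ from both sides. After an event at level $s\neq0$, the next one occurs at level
\[
R(s)=s/a\quad(s\le0),\qquad R(s)=bs\quad(s\ge0).
\]
This gives both progressions. Conversely, each $Q_\phi$ defines an ideal continuation by Lemma \ref{lem:chart}. Under \eqref{eq:acts}, $f(x,\cdot)$ is injective near $0$, so $x$ determines $\hat y$ just after $t^*$.
\end{proof}

\subsubsection{Limits with a Dwell Time or a Dead Band}

Define $S:\T_a\to\T_b$ by
\begin{equation}\label{eq:S}
S(\log d)=\log(n-d),\qquad d\in\Big[\frac1\sigma,\frac1\sigma+1\Big],\quad n\in\Z,\quad n-d\in\Big[\frac1\sigma-1,\frac1\sigma\Big].
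\end{equation}
Both intervals have length one, and their endpoints have ratios $a$ and $b$. Thus $S$ is a well-defined homeomorphism. Its lift, also written $S$, has slope $-d/(n-d)\in[-ab,-1]$. Put $\ell=|v|$ for (D) and $\ell=1$ for (B).

\begin{lemma}\label{lem:pass}
Let $M=4/\sigma$. Suppose that a solution under (D) or (B) crosses the range of Lemma \ref{lem:chart}, starting from an event at level $-L\le-M\ell\eps$. In this range, each event with $|y|\ge M\ell\eps$ is followed by the event that the ideal rule prescribes. The levels above $M\ell\eps$ have phase
\begin{equation}\label{eq:pass}
\phi^+=\log(\ell\eps)+S\big(\log L-\log(\ell\eps)\big)+o(1).
\end{equation}
The error tends to zero, uniformly in $L$, as $\eps\to0$ and the state at $y=0$ tends to $x^*$.
\end{lemma}

\begin{proof}
Put $s_k=y(t_k)/(\ell\eps)$. As $y$ increases,
\[
s_{k+1}=\max\{s_k+\mu_k,\,R(s_k)\}.
\]
Here $\mu_k=1$ for (B), while for (D) the number $\mu_k\in[1/2,2]$ is the mean of $\dot y/v$ over $[t_k,t_k+\eps]$. Let $T(s)=\max\{s+1,R(s)\}$. Since $R(s)-s\ge\sigma|s|/2$, we have $s_{k+1}=R(s_k)=T(s_k)$ whenever $|s_k|\ge M$. At most $4M+1$ indices have $|s_k|<M$. For these, $y$ and $\hat y$ are $O(\eps)$ on $[t_k,t_k+\eps]$, so $\mu_k\to1$ and $s_{k+1}=T(s_k)+o(1)$.

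The map $T$ equals $s/a$ for $s\le-1-1/\sigma$, equals $bs$ for $s\ge1/\sigma-1$, and equals $s+1$ in between. Hence $\Pi(s)=\log T^n(s)\in\T_b$ is independent of $n$ for large $n$. The map $\Pi$ is continuous, satisfies $\Pi\circ T=\Pi$, and has
\[
\Pi(s)=S(\log|s|)\quad(s\le-1/\sigma),\qquad\Pi(s)=\log s\quad(s\ge1/\sigma-1).
\]
Therefore $\Pi(s_k)$ changes at no more than $4M+1$ steps, and by $o(1)$ at each. This gives \eqref{eq:pass}.
\end{proof}

Comparing the two ends of the orbits of $T$ in this way is the construction of Mather's invariant in one-dimensional dynamics \cite{mather}.

\begin{theorem}\label{thm:limit}
Consider (D) or (B) with a fixed initial state, and let $x_\eps$ be the solution.
\begin{enumerate}
\item[(i)] Let $\eps_n\to0$, with $\log\eps_n\to\alpha_j$ in $\T_{a_j}$ and $\log\eps_n\to\beta_j$ in $\T_{b_j}$ for each $j\in J$. Let $x$ be an ideal solution from this state, regular on $[0,t_f]$, which at each zero of $y_j$ satisfies
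\begin{equation}\label{eq:rule}
\phi^+=\beta_j+\log\ell+S_j(\phi^--\alpha_j-\log\ell).
\end{equation}
Then $x_{\eps_n}\to x$ uniformly on $[0,t_f]$.
\item[(ii)] Suppose that the ideal solution is regular up to and including its first zero $t^*$. For small $\eta>0$, the uniform limit points of $x_\eps$ on $[0,t^*+\eta]$ as $\eps\to0$ are exactly the continuations in Theorem \ref{thm:ideal}. In particular, $x_\eps$ has no limit if \eqref{eq:acts} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Prolonging $x$ slightly, we may assume that $t_f$ is not a contact. On a compact interval without zeros, $x$ has finitely many events, all transversal, at distinct times and at nonzero levels. For small $\eps$, neither the dwell time nor the dead band acts on nearby solutions there. By the implicit function theorem, convergence of states and held values propagates across such an interval.

Near a zero, choose an incoming event of $x$, at level $-L$, to which Lemma \ref{lem:chart} applies. The corresponding events of $x_{\eps_n}$ have levels $-L_n\to-L$. Write $\hat y=Q_n(y)$ from then on. By Lemma \ref{lem:pass}, the next levels are $-L_na^{-k}$ until they are $O(\eps_n)$. So $Q_n$ converges in $L^1$ on the negative side, and by Lemma \ref{lem:chart} the states at $y=0$ tend to $x^*$. Now \eqref{eq:pass} shows that the outgoing phases tend to \eqref{eq:rule}. Thus $Q_n\to Q_{\phi^+}$ in $L^1(0,r)$, and pointwise away from the jumps. Lemma \ref{lem:chart} carries the convergence past the zero. Induction over the finitely many zeros proves (i).

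(ii) Let $\chi(\eps)=\log(\ell\eps)+S(\phi^--\log(\ell\eps))\in\T_b$. By the same argument, $x_{\eps_n}$ tends to the continuation with phase $\phi^+$ whenever $\chi(\eps_n)\to\phi^+$. Every sequence has a subsequence on which $\chi$ converges. Conversely, the lift of $\chi$ is continuous and has slope at least $2$ in $\log\eps$, so $\chi$ takes every value at arbitrarily small $\eps$.
\end{proof}

\subsubsection{Limits with Periodic Checking}

\begin{theorem}\label{thm:petc}
Let $f$ and the $g_j$ be real analytic, and let the loop start at a simple zero. There are $K,\eta>0$ such that, as $\eps\to0$, the uniform distance on $[0,\eta]$ between the solution under (P) and the ideal solution with $\phi^+=\log(K\eps)$ tends to zero. Hence every continuation is a limit point, and there is no limit if \eqref{eq:acts} holds.
\end{theorem}

\begin{proof}
Let the transmissions after time $0$ occur at times $n_k\eps$, with levels $L_k$, $k\ge1$. We have $n_1=1$. We claim that each $n_k$ is constant for all small $\eps$. Suppose this holds up to index $k$, and fix $n>n_k$. Computed without further transmissions, $y(n\eps)-b\,y(n_k\eps)$ is analytic in $\eps$ near $0$ and equals $v\eps(n-bn_k)+O(\eps^2)$. Its sign is therefore constant for small $\eps>0$. This proves the claim, and the constant values satisfy $bn_k\le n_{k+1}\le bn_k+1$. Consequently $K=v\lim_kn_kb^{-k}$ exists and is positive.

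In the range of Lemma \ref{lem:chart} we have $bL_k<L_{k+1}\le bL_k+2v\eps$. For $i\ge k$ it follows that
\[
0\le L_ib^{-i}-L_kb^{-k}\le\frac{2v\eps\,b^{-k}}{b-1}.
\]
For fixed $k$, $L_k/\eps\to vn_k$. Hence $L_i/(K\eps b^i)\to1$ as $\eps\to0$ and $i\to\infty$. The indices of levels bounded away from zero tend to infinity, so $Q-Q_{\log(K\eps)}\to0$ in $L^1(0,r)$. Lemma \ref{lem:chart} and the compactness of $\T_b$ complete the proof.
\end{proof}

Limits of rounded geometric sequences, such as $K$, were studied by Odlyzko and Wilf \cite{odlyzko}.

\begin{example}
Take the plant, controller and threshold $\delta=1/2$ of \cite[Example 2]{rxa}, which meet the $L_2$-stability condition given there. Drive the loop from rest by a unit step at the plant's input, without noise. Then $v=1$, $b=2+\sqrt2$, and \eqref{eq:acts} holds. The integers
\[
n_k=\frac{(2+\sqrt2)^k-(2-\sqrt2)^k}{\sqrt8}=1,\,4,\,14,\,48,\dots
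\]
satisfy $n_{k+1}-bn_k=(2-\sqrt2)^k\in(0,1)$, so they are the transmission indices and $K=1/\sqrt8$. The step response has no limit as the checking period tends to zero.
\end{example}

\subsection{Stability Analysis - Detector on the Plant's Side}

Let the plant and the controller both be $1/(s+\rho)$, $0\le\rho\le1$, with outputs $y$ and $z$ and no external input:
\begin{equation}\label{eq:lin}
\dot y=-\rho y-z,\quad\dot z=-\rho z+\hat y,\qquad\text{that is,}\qquad\ddot y+2\rho\dot y+\rho^2y+\hat y=0.
\end{equation}
Without the detector the poles are $-\rho\pm i$. Under (D), (P) and the ideal rule, every multiple of a solution is a solution. If $\vartheta$ is the polar angle of $x=(y,z)$, then
\begin{equation}\label{eq:polar}
\dot\vartheta=1-\frac{ye}{|x|^2},\qquad\frac d{dt}\log|x|=-\rho-\frac{ze}{|x|^2}.
\end{equation}
Ideal solutions satisfy $|e|\le\sigma|y|$. Under (D) and (P), this bound held at some time at most $\eps$ earlier, so $|e|\le\sigma|y|+O(\eps)|x|$. For small $\eps$, the zeros of $y$ on a nonzero solution therefore recur at intervals bounded above and below, and $\log|x|$ is uniformly Lipschitz. At a zero, $|x|=|\dot y|$. Exponential decay or growth is thus decided by the slopes at successive zeros.

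\subsubsection{Ideal Motion Between Two Zeros}

For $y>0$ and integers $k\ge0$, let $Q^\uparrow(y)$ be the largest $b^{-k}\le y$, and let $Q^\downarrow(y)$ be the smallest $a^{-k}\ge\min(y,1)$. For $m\in[1,b]$, define the \emph{arch} $H_m$ as follows. Starting from $y=m$, $\dot y=0$, solve \eqref{eq:lin} backward with $\hat y=Q^\uparrow(y)$ and forward with $\hat y=Q^\downarrow(y)$, until $y=0$. Since $\ddot y<0$ whenever $\dot y=0<y$, the peak is the only critical point. By \eqref{eq:polar}, both sides reach zero in bounded time with nonzero slope. Let $v_0(m)$ and $v_1(m)$ be the absolute slopes at the initial and final zero, and put $G(m)=v_1(m)/v_0(m)$.

\begin{lemma}\label{lem:arch}
The slopes $v_0,v_1$ are continuous in $(m,\rho)$ and strictly increasing in $m$, and $v_0(b)=b\,v_0(1)$. If $\rho>0$, then $v_1^2-v_0^2$ is strictly decreasing in $m$. Moreover, $G>1$ for $\rho=0$ and $G<1$ for $\rho>\sigma/2$.
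\end{lemma}

\begin{proof}
All levels are crossed transversally, except level $1$ when $m=1$, and the time spent above that level tends to zero as $m\downarrow1$. With Lemma \ref{lem:chart} at the two ends, this gives continuity.

In each half of the $(y,\dot y)$-plane, all arches solve the same equation $d\dot y/dy=-2\rho-(\rho^2y+Q(y))/\dot y$. By uniqueness they are disjoint, and hence nested. So $v_0$, $v_1$ and the enclosed area $A(m)=\int\dot y^2dt$ are strictly increasing. The rising side of $H_b$ is $b$ times that of $H_1$, which gives $v_0(b)=b\,v_0(1)$.

Summing geometric series gives $\int_0^1Q^\uparrow=1/(b+1)$ and $\int_0^1Q^\downarrow=a/(a+1)$. Multiplying \eqref{eq:lin} by $\dot y$ and integrating over the arch, we obtain
\begin{equation}\label{eq:energy}
v_1(m)^2-v_0(m)^2=\frac{4\sigma}{4-\sigma^2}-4\rho A(m).
\end{equation}
This proves the monotonicity and the claim for $\rho=0$. Finally, \eqref{eq:polar} gives $\frac d{dt}\log|x|\le-\rho+\sigma/2$.
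\end{proof}

It follows that $\log v_0$ maps $(1,b]$ bijectively onto $\T_b$. A solution that leaves zero with slope $v>0$ and phase $\phi^+$, and obeys the strict triggering condition, follows the arch $cH_m$ determined by
\begin{equation}\label{eq:cm}
\log v_0(m)=\log v-\phi^+\ \text{ in }\T_b,\qquad m\in(1,b],\qquad c=v/v_0(m).
\end{equation}

\subsubsection{Stability with a Dwell Time}

\begin{theorem}\label{thm:dwell}
For every $\delta\in(0,1)$ there is a nonempty open interval of values $\rho>0$ for which \eqref{eq:lin} under (D) has the following property. There is $\kappa>1$ such that, for every sufficiently small $\eps_0$, the interval $[\eps_0,b\eps_0]$ contains
\begin{enumerate}
\item[(i)] an interval $[\eps_1,\kappa\eps_1]$ of dwell times for which the loop has an exponentially growing solution, and
\item[(ii)] an interval $[\eps_2,\kappa\eps_2]$ of dwell times for which the loop is GES.
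\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the map from one arch to the next.} All estimates in this step are uniform in $(m,\rho)\in[1,b]\times[0,1]$. Put $\lambda=\log\eps$.

On $cH_m$ we have $\dot y=O(c)$, and after an event at level $L$ the output moves by at least $\sigma L/2$ before the next event. So the dwell time does not act after events with $L\ge M_1c\eps$, for some constant $M_1$. A solution that has such an event on the rising side of $cH_m$ follows this arch exactly until $y$ has fallen to $O(c\eps)$.

Lemma \ref{lem:pass} then carries it, in time $O(\eps)$, to an event beyond zero with $|y|\ge M_2c\eps$, where $M_2$ is a large constant. Solve backward from this event with the ideal staircase through its level. Since $\ddot y=O(c)$, we reach zero with absolute slope $cv_1(m)(1+O(\eps))$. Hence the event lies on an arch $-c'H_{m'}$ given by \eqref{eq:cm}. The ratio $c'/c$ is bounded, so for large $M_2$ the argument repeats.

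Every nonzero solution enters this pattern in bounded time. Indeed, $\hat y=O(\eps|x|)$ at its first zero, so an event follows within time $O(\eps)$, and the recursion in Lemma \ref{lem:pass} applies from there.

Write $\pm c_kH_{m_k}$ for the successive arches, and put $W_k=c_kv_0(m_k)$. By \eqref{eq:pass} and \eqref{eq:cm},
\begin{equation}\label{eq:return}
\frac{W_{k+1}}{W_k}=G(m_k)+o(1),\qquad\log v_0(m_{k+1})=F(m_k,\lambda)+o(1)\ \text{ in }\T_b,
\end{equation}
where
\[
F(m,\lambda)=-\lambda-S\big(-\lambda-\log v_1(m)\big).
\]
The function $F$ decreases in $m$. It decreases in $\lambda$ at a rate between $2$ and $1+ab$. Therefore, for fixed $m$ and any arc of $\T_b$ of length $\omega$, every $\lambda$-interval of length $\log b$ has a subinterval of length $\omega/(1+ab)$ on which $F(m,\lambda)$ lies in that arc. It remains to find one arc that forces (i) and one that forces (ii).

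We also need that the exact value $\log v_0(m_{k+1})\in\T_b$ is continuous in $m_k\in(1,b)$. This holds because each event time in the passage is the maximum of the previous one plus $\eps$ and a transversal hitting time, and the new arch does not depend on which outgoing event is used to define it.

\emph{Step 2: instability.} By Lemma \ref{lem:arch} there is a smallest $\rho^*\in(0,\sigma/2]$ at which $G(1)=1$. For $\rho<\rho^*$ choose $1<m_-<m_+<b$ with $G>1$ on $[m_-,m_+]$. Put $3\omega=\log(v_0(m_+)/v_0(m_-))$. Suppose that, for some integer $N$,
\[
F(m_-,\lambda)-\log v_0(m_-)-N\log b\in[\omega,2\omega].
\]
The same expression at $m_+$ is then at most $-\omega$. For small $\eps$, the intermediate value theorem applied to a lift of the exact map gives $m\in[m_-,m_+]$ such that $m_k=m$ implies $m_{k+1}=m$. Start a solution at an event of $H_m$. By \eqref{eq:return}, $W_k$ grows geometrically. This proves (i).

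\emph{Step 3: stability.} Choose $\bar m\in(1,b)$ so close to $1$ that, for all $\rho$ near $\rho^*$,
\[
\log\frac{v_0(\bar m)}{v_0(1)}<\frac18\log b,\qquad ab\,\log\frac{v_1(\bar m)}{v_1(1)}<\frac18\log b.
\]
Let $\Gamma=\max_{[1,b]}G$ and $\bar\Gamma=\max_{[\bar m,b]}G$. At $\rho^*$, Lemma \ref{lem:arch} gives $\Gamma=1$ and $\bar\Gamma<1$. Hence $\Gamma\bar\Gamma<1$ on an open interval of $\rho$ with right endpoint $\rho^*$. Fix $\rho$ there, and suppose that
\[
F(1,\lambda)-\log v_0(1)\in\big[\tfrac13\log b,\tfrac23\log b\big]\ \text{ in }\T_b.
\]
If $m_k\le\bar m$, then \eqref{eq:return} places $\log(v_0(m_{k+1})/v_0(1))$ between $\frac5{24}\log b-o(1)$ and $\frac23\log b+o(1)$. For small $\eps$ this gives $m_{k+1}>\bar m$. So at least one of any two consecutive arches has $m>\bar m$, and
\[
W_{k+2}\le(\Gamma\bar\Gamma+o(1))\,W_k
\]
for every nonzero solution and every $k$. Together with \eqref{eq:polar}, this proves (ii).
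\end{proof}

\subsubsection{Stability with Periodic Checking}

Under (P), the outgoing phase also depends on the position of the zero between two clock ticks. For $\delta=1/9$ we confine all possible phases to less than half of the circle.

\begin{theorem}\label{thm:clock}
Let $\delta=1/9$. There is a nonempty open interval of values $\rho>0$ for which \eqref{eq:lin} under (P) has the following property. There are intervals $E_s,E_u\subset(0,\infty)$ of positive length such that, for all large integers $N$, the loop is GES if $\eps\in(2/3)^NE_s$, and every nonzero solution grows exponentially if $\eps\in(2/3)^NE_u$.
\end{theorem}

\begin{proof}
Here $b=3/2$. Fix $\rho>0$ and let $\eps$ be small.

\emph{Step 1: the levels after a zero.} Let $t^*$ be any zero of a nonzero solution, scaled so that $\dot y(t^*)=1$. The later ticks are $t^*+(n-U)\eps$, $n\ge1$, for some $U\in[0,1)$. Let $y_n$ be the output at tick $n$. After the last tick at or before $t^*$ we had $y\le0$ and $|e|\le\sigma|y|$. So the held value at $t^*$ is nonpositive and $O(\eps)$, and tick $1$ transmits.

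Over the first $110$ ticks, \eqref{eq:lin} gives $\ddot y=-2\rho+O(\eps)$, and so
\[
y_n/\eps=n-U-\rho\eps(n-U)^2+O(\eps^2).
\]
A transmission at tick $n$ is followed by one at the first $n'>n$ with $2y_{n'}>3y_n$. We have, uniformly in $U$,
\begin{equation}\label{eq:tie}
\frac{2y_{n'}-3y_n}{\eps}=(2n'-3n+U)(1+O(\eps))-\frac32\rho\eps(n-U)^2+O(\eps^2).
\end{equation}
This is positive if $2n'>3n$. It is negative if $2n'<3n$, since then $2n'-3n+U<0$ and $n\ge3$. Hence the next index is $(3n+1)/2$ for odd $n$, and is $3n/2$ or $3n/2+1$ for even $n$. The indices begin with $1,2$, and there are two cases.

If the third index is $3$, then $5$ and $8$ follow. From there the indices lie between the two extreme sequences
\[
8,12,18,27,41,62,93\qquad\text{and}\qquad8,13,20,31,47,71,107.
\]
If the third index is $4$, then \eqref{eq:tie} with $(n,n')=(2,3)$ gives $U\le6\rho\eps+O(\eps^2)$. This makes \eqref{eq:tie} negative whenever $2n'=3n$ and $n\ge4$, so the indices are $4,7,11,17,26,40,61,92$.

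In both cases some tick $n\in[92,107]$ transmits. Call its level $L_0$, and call the later levels on the rising side $L_1,L_2,\dots$. On that side $\ddot y\le0$, so $\dot y\le1$ and $bL_k<L_{k+1}\le bL_k+\eps$. Summing,
\begin{equation}\label{eq:levels}
L_kb^{-k}\in[L_0,L_0+2\eps]\subset[90\eps,110\eps].
\end{equation}
Thus every $-\log L_k$ lies in the arc $I(\eps)=[-\log(110\eps),-\log(90\eps)]$ of $\T_b$. Its length is $\log(11/9)$, which is less than $\frac12\log b$ because $121/81<3/2$.

\emph{Step 2: the slope at the next zero.} Let $\mathcal M\subset(1,b)$ be a compact interval, and let $\eps\to0$ subject to $I(\eps)\subset\log v_0(\mathcal M)$. We claim that every limit point of the ratio of absolute slopes at consecutive zeros, over all solutions and all zeros, lies in $G(\mathcal M)$.

Take any such sequence of solutions and zeros, scaled as above. Since $0<L_{k+1}-bL_k\le\eps$, the rising staircases converge in $L^1(0,r)$ to some $Q_\phi$ along a subsequence. By \eqref{eq:levels}, $-\phi=\log v_0(m)$ for some $m\in\mathcal M$. By Lemma \ref{lem:chart} and \eqref{eq:cm}, the solutions converge near the zero to $H_m/v_0(m)$. As $1<m<b$, all contacts on this arch are transversal, so convergence persists up to any fixed event on its falling side. Taking that event close to the final zero makes the remaining change of slope arbitrarily small. Hence the ratios tend to $G(m)$.

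\emph{Step 3: the choice of $\rho$.} Define $m^*$ by $v_0(m^*)=\sqrt b\,v_0(1)$. It depends continuously on $\rho$, so Lemma \ref{lem:arch} gives $\rho_0\in(0,1/6]$ with $G(m^*)=1$. At $\rho_0$ we have $G>1$ on $(1,m^*)$ and $G<1$ on $(m^*,b)$. The image of each interval under $\log v_0$ has length $\frac12\log b$. Choose compact intervals $\mathcal M_u\subset(1,m^*)$ and $\mathcal M_s\subset(m^*,b)$ whose images are longer than $\log(11/9)$. These length bounds, and the signs of $G-1$ on $\mathcal M_u$ and $\mathcal M_s$, persist for $\rho$ near $\rho_0$.

Each of the conditions $I(\eps)\subset\log v_0(\mathcal M_s)$ and $I(\eps)\subset\log v_0(\mathcal M_u)$ holds when $\log\eps$ lies in an arc of $\T_b$ of positive length. These arcs define $E_s$ and $E_u$. By Step 2, for small $\eps$ all slope ratios are at most a constant below $1$ in the first case, and at least a constant above $1$ in the second. The theorem now follows from \eqref{eq:polar}.
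\end{proof}

\begin{example}
The size of the effect can be computed for two integrators. Take $\rho=0$, $\delta=1/4$ and $x(0)=(0,-1)$ under (P). The rising output is strictly concave after the first tick, so $n_k=2^k-1$ and $K=1$ in Theorem \ref{thm:petc}. Also $v_0(1)^2=2/3$, and \eqref{eq:energy} gives $G^2=1+8/(15v_0^2)$. By \eqref{eq:cm}, the periods $\eps=2^{-N}$ select $v_0=1$, and the periods $\eps=2^{-N}/3$ select $v_0=3/2$. As in Step 2 above, the ratio of the stored energy at the next zero to the initial energy tends to $23/15\approx1.53$ along the first sequence and to $167/135\approx1.24$ along the second.
\end{example}

\section{Conclusion}\label{sec:con}

A relative threshold on a scalar output does not determine the motion beyond a simple zero. The missing phase is supplied by the dwell time, dead band or checking period, however small it is, and this phase can decide stability. This is consistent with \cite{rxa}: for \eqref{eq:lin} the condition given there is $\rho>\max(\delta,1/4)$, and the alternation occurs below that range. Certificates that use only the triggering inequality hold for every phase, while a sharper analysis may have to use the actual value of $\eps$.

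We have not treated vector outputs, multiple zeros, simultaneous contacts or the endpoint $\delta=1$. Alternation under periodic checking is proved only for $\delta=1/9$, and we do not know whether it occurs for every threshold.

\end{document}
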